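\documentclass[onecolumn,aps,amsmath,amssymb,nofootinbib,11pt]{revtex4-1}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\KL}{\operatorname{KL}}

\begin{document}
\title{The largest thermal correlation length of a quantum spin chain or tree\\ is asymptotically that of the Ising chain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider quantum two-body Hamiltonians on finite chains and trees, with arbitrary one-body terms and arbitrary degrees, subject to $\beta\|H_{ij}\|\le J$. For every fixed spin dimension $D\ge2$, we prove that the largest correlation length in this class is $(\frac12+o(1))e^{2J}$ as $J\to\infty$. This is the value for the classical Ising chain, prefactor included. At every temperature the two lengths differ at most by a factor depending on $D$. With no bound on the spin dimension, correlations still decay exponentially, with length $O(J^2e^{2J})$ for $J\ge1$. As a consequence we obtain a reference tree expansion for quantum partition functions at every fixed temperature. It applies to graphs with $K$ independent cycles whose shortest cycle is much longer than $\log^2(4K)$.
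\end{abstract}
\maketitle

\section{Introduction}

Tree approximations of a partition function rest on the idea that a long cycle transmits almost no information. For classical systems this idea underlies belief propagation and the loop calculus \cite{chertkov}. Caravelli \cite{caravelli} approached it through the Brydges--Kennedy--Abdesselam--Rivasseau forest formula. He argued that at high temperature a cycle of length $L$ contributes a correction of order $q^L$, where $q$ depends only on $\beta\sup|H_{ij}|$, and neither on the one-body measure nor on the degrees. He organized the corrections around a reference spanning tree, and left the extension to non-commuting interactions open.

Behind this program lies a precise question. If only the strength of each edge is known, how far can a path carry a correlation? For classical spins with $\beta|H_{ij}|\le J$, Birkhoff's contraction theorem \cite{birkhoff} gives the answer: each edge costs at least a factor $\tanh J$ (see also \cite{mooij}). The Ising chain is therefore extremal, with correlation length
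\begin{equation}
\xi_{\rm I}(J)=\frac1{\log\coth J},\qquad \xi_{\rm I}(J)\sim\tfrac12e^{2J}\quad(J\to\infty).
\end{equation}
The argument needs a transfer matrix with positive entries, which a quantum chain in general does not have. One may then wonder whether quantum effects can keep a chain ordered over longer distances.

Araki \cite{araki} proved exponential decay of correlations for translation-invariant quantum chains of finite range. Kimura and Kuwahara \cite{kk} removed translation invariance and obtained a correlation length of the form $e^{c\beta}$, without determining the best $c$; see also \cite{bc}. In these results the one-body terms are bounded. Rouz\'e and Stilck Fran\c{c}a \cite[Theorem 5.2]{rsf} recently obtained a bound that is uniform in the one-body terms, with stretched-exponential decay. Such uniformity is essential on trees, where a whole side branch acts as a one-body term for a path. To our knowledge, the optimal exponent and the optimal prefactor have not been determined before.

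In this paper we determine both, and find that they are those of the Ising chain. We then use the uniform decay to give a quantum version of the reference tree expansion. It holds at all temperatures when the cycle lengths grow as a power of the system size, which is the scaling considered in \cite{caravelli}.

Sec.~II states the results and describes the strategy. Sec.~III reduces the decay of correlations to an estimate on one finite block, and Sec.~IV proves the sharp form of that estimate. Sec.~V contains the tree expansion and examples, and Sec.~VI lists what remains open.

\section{Main Results}

Let $\mathcal G$ be a finite simple graph with a quantum spin of finite dimension at most $D$ on each vertex. We consider Hermitian operators $h_i$ and $H_{ij}$, and set
\begin{equation}
H=\sum_ih_i+\sum_{(ij)\in\mathcal G}H_{ij},\qquad \mathcal Z_{\mathcal G}=\tr e^{-\beta H},\qquad\beta\|H_{ij}\|\le J .
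\label{model}
\end{equation}
No bound is imposed on the $h_i$ or on the degrees.

\medskip\noindent\textbf{Definition 1.} A \emph{$(J,D)$-chain} of length $L$ has sites $0,\dots,L$ with Hilbert spaces $\mathbb C^{d_i}\otimes\mathcal K_i$, where $d_i\le D$ and $\mathcal K_i$ has any finite dimension. The term $h_i$ acts on the whole site. The term $H_{i-1,i}$ acts on the spins $\mathbb C^{d_{i-1}}\otimes\mathbb C^{d_i}$ and satisfies $\beta\|H_{i-1,i}\|\le J$. We write $D=\infty$ when the $d_i$ are finite but unrestricted.\medskip

Any path in a tree defines such a chain, with the side branches placed in the $\mathcal K_i$. Let $\omega$ denote the Gibbs state and define
\begin{equation}
\epsilon_D(J,L)=\sup\,|\omega(AB)-\omega(A)\omega(B)| .
\end{equation}
The supremum is over all $(J,D)$-chains of length $L$, and all Hermitian $A$ on site $0$ and $B$ on site $L$ of norm at most one. The \emph{largest correlation length} $\xi_D(J)$ is the infimum of the $\xi>0$ for which $\epsilon_D(J,L)e^{L/\xi}$ is bounded in $L$. The Ising chain shows that $\xi_D\ge\xi_{\rm I}$ for $D\ge2$.

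\begin{itemize}
\item Our \emph{first result} is the matching upper bound.
\end{itemize}

\begin{theorem}\label{thm1}
(a) There is an absolute constant $C$ such that, for all $L\ge1$,
\begin{equation}
\epsilon_\infty(J,L)\le(CJ)^L\quad(J>0),\qquad
\epsilon_\infty(J,L)\le\exp\Big(CJ-\frac{L}{CJ^2e^{2J}}\Big)\quad(J\ge1).
\label{dimfree}
\end{equation}
(b) For every finite $D\ge2$ there are constants $C_D$ and $J_D$ such that, for $J\ge J_D$ and all $L\ge1$,
\begin{equation}
\epsilon_D(J,L)\le\exp\Big(J^2-\big(2-C_DJ^{-1/4}\big)e^{-2J}L\Big).
\label{sharp}
\end{equation}
(c) For every finite $D\ge2$, the ratio $\xi_D(J)/\xi_{\rm I}(J)$ is at least one and is bounded on $0<J<\infty$. It tends to one as $J\to0$ and as $J\to\infty$.
\end{theorem}

The main content is part (b). At low temperature, no choice of non-commuting couplings, fields, disorder or side branches improves on the Ising chain by even a constant factor.

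\begin{itemize}
\item Our \emph{second result} concerns graphs with cycles. For a subgraph $\mathcal T$, let $\mathcal Z_{\mathcal T}$ be the partition function of its vertices and edges.
\end{itemize}

\begin{theorem}\label{thm2}
For every $J>0$ there is a constant $C(J)$ with the following property. Let $\mathcal G$ have $K\ge1$ independent cycles and shortest cycle length $L^*$. There is a spanning forest $\mathcal T$, obtained by deleting $K$ edges, and for each deleted edge $e$ there is a subtree $\mathcal T_e\subset\mathcal G$ containing $e$, such that every Hamiltonian (\ref{model}) satisfies
\begin{equation}
\Big|\log\mathcal Z_{\mathcal G}-\log\mathcal Z_{\mathcal T}-\sum_{e\notin\mathcal T}\log\frac{\mathcal Z_{\mathcal T_e}}{\mathcal Z_{\mathcal T_e-e}}\Big|\le C(J)\,K\exp\Big(-\frac{L^*}{C(J)\log(4K)}\Big).
\label{treeexp}
\end{equation}
\end{theorem}

The constant is independent of the degrees, the one-body terms and the spin dimension. At fixed $J$ the error vanishes when $L^*/\log^2(4K)\to\infty$. This includes graphs with $N\to\infty$ vertices and $L^*\ge N^\gamma$, for any fixed $\gamma>0$. Eq.~(\ref{treeexp}) has one multiplicative correction per cycle. It differs from the additive forest sum of \cite{caravelli}, whose estimates we do not use.

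The proof has two steps. In the first we cut the chain at well separated bonds with Hastings' quantum belief propagation \cite{hastings}, an idea used for clustering in \cite{kk}. Each cut is replaced by a positive operator, so that Birkhoff's theorem applies. A nearly submultiplicative inequality then removes the truncation errors. If only the cut bonds are counted, this gives the length $O(J^2e^{2J})$.

In the second step we show that every bond between the cuts contributes as well. A domain wall placed at any one bond costs at most $2J$. If some bond admits a much cheaper wall, that bond alone provides the required contraction. Otherwise every bond is close to saturating its norm. This forces the two domains to be distinguishable on single spins, so that the position of the wall can be measured and contributes its full entropy. This is a quantum form of Landau's energy--entropy argument; for classical rigorous versions see \cite{simonsokal}.

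\section{Cuts for quantum two-body partition functions}

From now on we absorb $-\beta$ into the Hamiltonian. Thus $H=\sum h_i+\sum V_i$, with bonds $\|V_i\|\le J$, and $\omega(X)=\tr(e^HX)/\tr e^H$. For an interval $I$, $H_I$ is the sum of the terms contained in $I$. The letter $C$ denotes absolute constants that may change from line to line.

We fix $J$ and $D\le\infty$, write $\epsilon(L)=\epsilon_D(J,L)\le1$, and set $\epsilon(L)=1$ for $L\le0$. Merging several sites at an end of a $(J,D)$-chain gives another such chain. Hence $\epsilon$ is non-increasing, and it bounds the covariance of Hermitian contractions on any two intervals at distance $L$.

\subsection{Quantum belief propagation formula}

We recall two known tools, with proofs, since we need constants that do not involve the $h_i$. The first is the Lieb--Robinson bound \cite{lr,nrss}.

\begin{lemma}\label{lemLR}
Let $X$ act on an interval $I$. Let $I_a$ be $I$ enlarged by $a\ge0$ sites on each side, as far as the chain allows. Put $X(t)=e^{itH}Xe^{-itH}$, define $X_a(t)$ in the same way with $H_{I_a}$, and set $X_{-1}=0$. For $a\ge-1$ and $0<\lambda\le1$,
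\begin{equation}
\|X(t)-X_a(t)\|\le\|X\|\min\Big\{2,\frac{(4J|t|)^{a+1}}{(a+1)!}\Big\}\le2\|X\|\,e^{-\lambda(a+1)+11\lambda J|t|}.
\label{LR}
\end{equation}
\end{lemma}
\begin{proof}
The case $a=-1$ is trivial. For $a\ge0$, the only terms of $H-H_{I_a}$ that can fail to commute with $X_a$ are the at most two bonds leaving $I_a$. These commute with $X_{a-1}$. For $t\ge0$, Duhamel's formula therefore gives
\[
\|X(t)-X_a(t)\|\le4J\int_0^t\|X_a(s)-X_{a-1}(s)\|\,ds ,
\]
and similarly for $t<0$. Apply the induction hypothesis to the chain $I_a$. The last bound follows from $x^n/n!\le e^{ex-n}$ and $\min\{2,y\}\le2y^\lambda$.
\end{proof}

The second is due to Hastings \cite{hastings}; see also \cite{cmtw}.

\begin{lemma}\label{lemQBP}
For every bond $V$ there are operators $O$ and $O_a$, $a\ge-1$, with $O_{-1}=1$ and $O_a=O$ for large $a$, such that
\[
e^H=Oe^{H-V}O^\dagger,\qquad\|O_a^{\pm1}\|\le e^{J/2}.
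\]
The operator $O_a$ acts on the $a+1$ sites on each side of the bond and depends only on the terms contained there. Moreover
\begin{equation}
\|O-O_a\|\le\delta_a:=\begin{cases}CJ(2J)^{a+1}&J\le1/4,\\ e^{CJ-a/(6J)}&J\ge1.\end{cases}
\end{equation}
\end{lemma}
\begin{proof}
The probability density $f(t)=\frac2\pi\log\coth(\pi|t|/2)$ satisfies
\begin{equation}
\int f(t)e^{i\nu t}dt=\frac{\tanh(\nu/2)}{\nu/2},\qquad\int f(t)e^{2|t|}dt<\infty .
\label{kernel}
\end{equation}
Let $H_s=H-(1-s)V$ and $\Phi_s=\int f(t)e^{itH_s}Ve^{-itH_s}dt$. In an eigenbasis of $H_s$ one checks that $\partial_se^{H_s}=\frac12\{\Phi_s,e^{H_s}\}$. Let $O$ be the value at $s=1$ of the solution of $\partial_sO(s)=\frac12\Phi_sO(s)$ with $O(0)=1$.

Define $\Phi_{s,a}$ and $O_a$ in the same way from the truncated evolution of Lemma~\ref{lemLR}. All the $\Phi$'s have norm at most $J$. This gives the bounds on $O_a^{\pm1}$, and
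\[
\|O-O_a\|\le\tfrac12e^{J/2}\sup_s\|\Phi_s-\Phi_{s,a}\| .
\]
For $J\le1/4$ use the first bound in (\ref{LR}) and $(2|t|)^n/n!\le e^{2|t|}$. For $J\ge1$ use the second with $\lambda=1/(6J)$.
\end{proof}

\subsection{One cut}

\begin{lemma}\label{lemcut}
Let $c_a=CJ(2J)^a$ if $J\le1/4$, and $c_a=e^{CJ-a/(6J)}$ if $J\ge1$, with $C$ large enough. For $L,L'\ge0$,
\begin{equation}
\epsilon(L+1+L')\le\sum_{a\ge0}c_a\,\epsilon(L-a)\,\epsilon(L'-a).
\label{submult}
\end{equation}
Moreover, in a chain of length $L+1+L'$, let $\omega_l$ be the Gibbs state of the sites $0,\dots,L$ alone. Every Hermitian contraction $A$ on site $0$ satisfies
\begin{equation}
|\omega(A)-\omega_l(A)|\le\sum_{a\ge0}c_a\,\epsilon(L-a).
\label{indist}
\end{equation}
\end{lemma}
\begin{proof}
Cut the bond $(L,L+1)$, and let $\omega_0=\omega_l\otimes\omega_r$ be the resulting state. Then $\omega(X)=\omega_0(O^\dagger XO)/z$, with $z=\omega_0(O^\dagger O)\ge e^{-J}$. Write
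\[
O^\dagger XO=X+\sum_{a\ge0}\mathcal R_a(X),\qquad\mathcal R_a(X)=O_a^\dagger XO_a-O_{a-1}^\dagger XO_{a-1}.
\]
We have $\|\mathcal R_a(X)\|\le w_a\|X\|$, where $w_a=2e^{J/2}(\delta_a+\delta_{a-1})$. For Hermitian contractions $A,B$ on the end sites, put $A_0=A-\omega_l(A)$ and $B_0=B-\omega_r(B)$. Both have norm at most $2$.

Suppose $a<L$. Then $\mathcal R_a(A_0B_0)=A_0\mathcal R_a(B_0)$. The partial expectation $\omega_r(\mathcal R_a(B_0))$ is a Hermitian operator on the sites $L-a,\dots,L$, so
\[
|\omega_0(\mathcal R_a(A_0B_0))|\le\epsilon(L-a)\,\|\omega_r(\mathcal R_a(B_0))\| .
\]
The last norm is at most $2w_a$. If also $a<L'$, it equals $\sup_\psi|\omega_r(B_0\,\psi(\mathcal R_a(1)))|$, where $\psi$ runs over states of the left part. It is then at most $\epsilon(L'-a)w_a$.

The case $L\le a<L'$ is symmetric, and for $a\ge\max\{L,L'\}$ we use the norm bound. In every case
\[
|\omega_0(\mathcal R_a(A_0B_0))|\le4w_a\,\epsilon(L-a)\,\epsilon(L'-a).
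\]
Since $\omega_0(A_0B_0)=0$, this gives $|\omega(A_0B_0)|\le4e^J\sum_aw_a\epsilon(L-a)\epsilon(L'-a)$.

The same argument gives $|\omega(A_0)|\le2e^J\sum_aw_a\epsilon(L-a)$, which proves (\ref{indist}), and a similar bound for $B_0$. Both $\epsilon(L-a)$ and $\epsilon(L'-a)$ are non-decreasing in $a$. By Chebyshev's sum inequality,
\[
|\omega(A_0)\omega(B_0)|\le4e^{2J}\Big(\sum_aw_a\Big)\sum_aw_a\,\epsilon(L-a)\,\epsilon(L'-a).
\]
The covariance of $A$ and $B$ equals $\omega(A_0B_0)-\omega(A_0)\omega(B_0)$, and (\ref{submult}) follows.
\end{proof}

For fixed $L'$, inequality (\ref{submult}) is a linear recursion. For $\mu>0$ it gives the criterion
\begin{equation}
\sum_{a\ge0}c_a\,\epsilon(L'-a)\,e^{\mu(L'+1+a)}\le1\quad\Longrightarrow\quad\epsilon(L)\le e^{-\mu(L-L')}\ \text{ for all }L .
\label{crit}
\end{equation}
Indeed, the conclusion is trivial for $L\le L'$, and (\ref{submult}) is the induction step for larger $L$.

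Take $L'=0$ and $e^{-\mu}=C_1J$, with $C_1\ge4$ a large absolute constant. If $C_1J<1$, the sum in (\ref{crit}) is at most $(C/C_1)\sum_a(2/C_1)^a\le1$. This proves the first bound in (\ref{dimfree}), which is trivial when $C_1J\ge1$. From now on $J\ge1$.

\subsection{Many cuts and Birkhoff's theorem}

\noindent\textbf{Definition 2.} For $\ell\ge2r$, let
\begin{equation}
R(r,\ell)=\inf\frac{\omega(P_+Q_-)\,\omega(P_-Q_+)}{\omega(P_+Q_+)\,\omega(P_-Q_-)} .
\label{defR}
\end{equation}
The infimum is over $(J,D)$-chains with $\ell$ sites, Hermitian $P_\pm$ on the first $r$ sites, and Hermitian $Q_\pm$ on the last $r$ sites, all four with spectrum in $[e^{-J},e^J]$.\medskip

One may think of $R$ as the weight of a pair of domain walls forced by the boundary conditions. Since $P_\pm\ge e^{-2J}P_\mp$, we have $e^{-4J}\le R\le1$.

For positive definite matrices $X,Y$, Hilbert's projective distance is
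\[
d(X,Y)=\log\sup_{\psi,\psi'}\frac{\psi(X)\psi'(Y)}{\psi(Y)\psi'(X)},
\]
where $\psi,\psi'$ are states. We identify faithful positive functionals with their density matrices. Birkhoff's theorem \cite{birkhoff,rkw} states that a linear map preserving positive definiteness does not increase $d$. If its image has diameter at most $\Theta$, it contracts $d$ by the factor $\tanh(\Theta/4)$.

\begin{lemma}\label{lemmany}
For $n\ge1$ and $L\ge n(\ell+2r)+2r$,
\begin{equation}
\epsilon(L)\le Ce^{-2n\sqrt{R(r,\ell)}}+n\,e^{CJ-r/(6J)}.
\label{many}
\end{equation}
\end{lemma}
\begin{proof}
By monotonicity, it is enough to consider a chain made of consecutive intervals $\mathcal S_0,\mathcal B_1,\mathcal S_1,\dots,\mathcal B_n,\mathcal S_n$. Each block $\mathcal B_j$ has $\ell$ sites and each spacer $\mathcal S_j$ has $2r$ sites. To each of the $2n$ bonds between intervals we associate $M=O_{r-1}^\dagger O_{r-1}$. It acts on $r$ sites on each side of the bond, and $e^{-J}\le M\le e^J$.

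Put $A_\pm=2\pm A$, $B_\pm=2\pm B$ and $z_{st}=\omega(A_sB_t)\in[1,9]$. Then
\begin{equation}
z_{++}z_{--}-z_{+-}z_{-+}=16\,[\omega(AB)-\omega(A)\omega(B)] .
\label{det}
\end{equation}
It therefore suffices to bound $|\log(z_{++}z_{--}/z_{+-}z_{-+})|$.

We remove the intervals from right to left. At each stage we have a trace $\tr(e^{H'}A_sQ)$. Here $H'$ is the Hamiltonian of the remaining segment, and $Q>0$ acts on its last $r$ sites with condition number at most $e^{2J}$. Initially $Q=B_t$.

Let $I$ be the last remaining interval and $V$ the bond attaching it. By Lemma~\ref{lemQBP} the trace equals $\tr(e^{H'-V}O^\dagger A_sQO)$. Replace $O$ by $O_{r-1}$, which commutes with $A_s$ and $Q$. The operator $O^\dagger A_sQO$ changes by at most $2e^{J/2}\delta_{r-1}\|A_s\|\|Q\|$ in norm. It becomes $A_sMQ$, which is at least $\frac13e^{-3J}\|A_s\|\|Q\|$. The trace thus changes by a relative amount at most $\eta=e^{CJ-r/(6J)}$. We may assume $\eta\le1/2$, since otherwise (\ref{many}) is trivial.

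Tracing out $I$ replaces $Q$ by $Q'=\tr_I(e^{H_I}MQ)$. This operator again has condition number at most $e^{2J}$, so the procedure can be repeated. After $2n$ steps we obtain $Q^{\rm fin}_\pm$ from $B_\pm$ by a linear map, and
\[
\Big|\log\frac{z_{++}z_{--}}{z_{+-}z_{-+}}\Big|\le d(Q_+^{\rm fin},Q_-^{\rm fin})+16n\eta .
\]

The removal of $\mathcal S_j$ and $\mathcal B_j$ is a composition of two maps. The first sends $Q$ to the positive functional $\phi=\tr(e^{H_{\mathcal S_j}}\,\cdot\,Q)$ on the first $r$ sites of $\mathcal S_j$. It does not increase $d$. The second sends $\phi$ to an operator $Y_\phi$ on the last $r$ sites of $\mathcal S_{j-1}$, determined by
\[
\psi(Y_\phi)=\tr\big(e^{H_{\mathcal B_j}}P_\psi Q_\phi\big),\qquad P_\psi=(\psi\otimes{\rm id})(M_{\rm left}),\quad Q_\phi=({\rm id}\otimes\phi)(M_{\rm right}).
\]
For normalized $\psi,\phi$, the operators $P_\psi,Q_\phi$ are admissible in (\ref{defR}). The second map thus has diameter at most $\log(1/R)$. It contracts $d$ by the factor
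\[
\frac{1-\sqrt R}{1+\sqrt R}\le e^{-2\sqrt R}.
\]
Since $d(B_+,B_-)\le2\log3$, the lemma follows.
\end{proof}

\begin{proposition}\label{propfinite}
There is an absolute constant $C_0\ge1$ with the following property. Let $\Lambda\ge J\ge1$, $r=\lceil48J\Lambda\rceil$, $\ell\ge2r$, and $e^{-2J}\le\zeta\le\sqrt{R(r,\ell)}$. Put
\[
n=\lceil\Lambda/(2\zeta)\rceil,\qquad L'=n(\ell+2r)+3r .
\]
If $0<\mu\le1/(12J)$ and $\mu L'\le\Lambda-C_0J$, then $\epsilon(L)\le e^{\Lambda-\mu L}$ for all $L$.
\end{proposition}
\begin{proof}
In (\ref{crit}), use Lemma~\ref{lemmany} for $a\le r$ and $\epsilon\le1$ for $a>r$. The sum is then at most
\[
e^{CJ+\mu L'}\big(e^{-2n\zeta}+n\,e^{-r/(12J)}\big).
\]
We have $n\le\Lambda e^{2J}\le e^{3\Lambda}$ and $r/(12J)\ge4\Lambda$. Both terms in the bracket are therefore at most $e^{-\Lambda}$. Take $C_0=C+1$.
\end{proof}

Choose $\Lambda=2C_0J$, $\ell=2r$ and $\zeta=e^{-2J}$. Then $L'\le7nr\le7\Lambda re^{2J}$, so $\mu=1/(14re^{2J})$ is admissible. Since $r\le CJ^2$, this proves the second bound in (\ref{dimfree}) and completes Theorem~\ref{thm1}(a).

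\section{Expression for $R$ in terms of domain walls}

In this section $D$ is finite and $J$ is large depending on $D$. We fix
\begin{equation}
\tau=J^2,\qquad r=\lceil48J^3\rceil,\qquad b=\lceil J^6\rceil,\qquad m=\lceil J^7\rceil,\qquad\ell=2b+m+1 .
\label{scales}
\end{equation}
A chain with $\ell$ sites consists of two \emph{buffers} of $b$ sites and a \emph{core} between them. We label the core sites $0,\dots,m$ and its bonds $V_1,\dots,V_m$.

\begin{proposition}\label{propwall}
With these scales, $\log R(r,\ell)\ge2\log m-4J-O_D(J^{-1/4})$.
\end{proposition}

Each of the two walls thus has weight at least $(1-o(1))me^{-2J}$. For the proof, fix a chain and operators $P_\pm,Q_\pm$ as in Definition 2.

\subsection{Slow boundary conditions}

We first replace $P_\pm$ and $Q_\pm$ by operators that almost commute with $H$. Let $g(s)=e^{-|s|/\tau}/(2\tau)$. For $P=P_\pm$, let $P^{\rm buf}(s)$ be the evolution of $P$ under the Hamiltonian of the left buffer, and put
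\[
\bar P=\int g(s)P^{\rm buf}(s)\,ds .
\]
Define $\bar Q$ in the same way with the right buffer. These operators act on the buffers and have spectrum in $[e^{-J},e^J]$.

\begin{lemma}\label{lemslow}
We have $\pm i[H,\bar P]\le(2/\tau)\bar P$ and $\pm i[H,\bar Q]\le(2/\tau)\bar Q$. For all four choices of signs,
\begin{equation}
\omega(\bar P\bar Q)=\big(1+O(e^{3J-J^2})\big)\,\omega(PQ).
\label{slow}
\end{equation}
\end{lemma}
\begin{proof}
Use Lemma~\ref{lemLR} with $\lambda=1/(44J\tau)$, for which $\lambda(b-r)\ge J^3/50$. Each of
\[
\|P(s)-P^{\rm buf}(s)\|,\qquad\|[H-H_{\rm buf},P^{\rm buf}(s)]\|,\qquad\|[P(s),Q]\|
\]
is at most $e^{-J^2}e^{|s|/(4\tau)}$, and likewise with $P$ and $Q$ exchanged. For the second quantity, note that the bond leaving the buffer commutes with the evolution truncated one site earlier. The factorial bound in (\ref{LR}) also gives $\|[P(s),Q]\|\le e^{-J^2}|s|$ for $|s|\le1$.

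Integration by parts gives $i[H_{\rm buf},\bar P]=-\int g'(s)P^{\rm buf}(s)\,ds$. This lies between $\pm\bar P/\tau$, because $|g'|=g/\tau$. The remainder $[H-H_{\rm buf},\bar P]$ has norm $O(e^{-J^2})$, whereas $\bar P\ge e^{-J}$. This proves the first claim.

For the second, put $F(u)=\omega(P(u)Q)$ and $\tilde g=g*g$. By the bounds above and the time invariance of $\omega$,
\[
\omega(\bar P\bar Q)=\int\tilde g(u)F(u)\,du+O(e^{J-J^2}).
\]
Following an idea of \cite{hastings04}, we express $F$ through the commutator $G(u)=\omega([P(u),Q])$. In an eigenbasis of $H$ we have finite sums
\[
F(u)=\sum_\nu F_\nu e^{i\nu u},\qquad G(u)=\sum_\nu(1-e^{-\nu})F_\nu e^{i\nu u}.
\]
Legendre's integral
\[
\frac1{1-e^{-\nu}}=\frac12+\frac1\nu+2\int_0^\infty\frac{\sin\nu w}{e^{2\pi w}-1}\,dw
\]
then gives
\begin{equation}
F(u)=\tfrac12G(u)+\Gamma(u)-i\int_0^\infty\frac{G(u+w)-G(u-w)}{e^{2\pi w}-1}\,dw .
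\label{FG}
\end{equation}
Here $\Gamma(u)=\sum_\nu\frac{1-e^{-\nu}}{\nu}F_\nu e^{i\nu u}$, with the fraction equal to one at $\nu=0$. Note that $\Gamma'=iG$.

We know that $|G(u)|\le e^{-J^2}\min\{1,|u|\}\,e^{|u|/(4\tau)}$. Setting $u=0$ in (\ref{FG}) gives $F(0)=\Gamma(0)+O(e^{-J^2})$.

Now average (\ref{FG}) against $\tilde g$. The first two terms give $\Gamma(0)+O(\tau e^{-J^2})$. Since $|\tilde g'|\le\tilde g/\tau$, we have $|\tilde g(u-w)-\tilde g(u+w)|\le2\sinh(w/\tau)\,\tilde g(u)$. The last term therefore contributes at most
\[
\int_0^\infty\frac{2\sinh(w/\tau)}{e^{2\pi w}-1}\,dw\int\tilde g(u)|G(u)|\,du=O(e^{-J^2}).
\]
Thus $\omega(\bar P\bar Q)=F(0)+O(e^{J-J^2})$. Since $F(0)\ge e^{-2J}$, this proves (\ref{slow}).
\end{proof}

We now put
\[
\bar z_{st}=\omega(\bar P_s\bar Q_t),\qquad\bar R=\frac{\bar z_{+-}\bar z_{-+}}{\bar z_{++}\bar z_{--}} .
\]
By Lemma~\ref{lemslow}, it is enough to prove the bound of Proposition~\ref{propwall} for $\bar R$. Let $\omega_{st}=\omega(\bar P_s\bar Q_t\,\cdot\,)/\bar z_{st}$, regarded as a state of the core. We call $\alpha^+=\omega_{++}$ and $\alpha^-=\omega_{--}$ the two \emph{domains}.

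\subsection{Energy--entropy inequality}

The next lemma refines the Roepstorff--Araki--Sewell inequality \cite{br}. Its proof follows Petz's proof of the monotonicity of relative entropy \cite{petz}. The point is that the measurement does not appear on the right-hand side.

\begin{lemma}\label{lemEE}
Let $\omega$ have density $\rho=e^H/\tr e^H$ on a finite-dimensional space. Let $T$ be an operator, and let $E_x$ be orthogonal projections that sum to one and commute with $TT^\dagger$. Put $p_x=\omega(T^\dagger E_xT)$ and $q_x=\omega(E_xTT^\dagger)$. Then
\[
\sum_xp_x\log\frac{p_x}{q_x}\le\omega\big(T^\dagger[T,H]\big).
\]
\end{lemma}
\begin{proof}
On matrices with the Hilbert--Schmidt product, let $\Delta Y=\rho Y\rho^{-1}$. This operator is positive definite, and $(\log\Delta)Y=[H,Y]$. For $\Psi=T\rho^{1/2}$,
\[
\langle E_x\Psi,E_y\Psi\rangle=\delta_{xy}p_x,\qquad\langle E_x\Psi,\Delta E_y\Psi\rangle=\omega(E_yTT^\dagger E_x)=\delta_{xy}q_x .
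\]
The compression of $\Delta$ to the span of the nonzero vectors $E_x\Psi$ is thus diagonal, with entries $q_x/p_x$. This span contains $\Psi$.

Since $-\log$ is operator convex, the compression of $-\log\Delta$ is at least $-\log$ of the compression of $\Delta$ \cite{davis}. Hence
\[
\sum_xp_x\log\frac{p_x}{q_x}\le-\langle\Psi,(\log\Delta)\Psi\rangle=\omega(T^\dagger[T,H]).\qedhere
\]
\end{proof}

For $1\le k\le m$, let $\sigma_k^{+-}$ be the product of $\alpha^+$ restricted to the core sites before $k$ and $\alpha^-$ restricted to the sites from $k$ on. Define $\sigma_k^{-+}$ by exchanging the domains. These states have a wall at the bond $V_k$, and their combined energy cost is
\begin{equation}
W_k=\alpha^+(V_k)+\alpha^-(V_k)-\sigma_k^{+-}(V_k)-\sigma_k^{-+}(V_k)\le4J .
\label{cost}
\end{equation}

\begin{lemma}\label{lemswap}
Fix any projective measurement on the core. Let $\KL(\sigma\|\sigma')$ be the Kullback--Leibler divergence between its outcome distributions in the states $\sigma$ and $\sigma'$. For every $k$,
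\begin{equation}
\KL(\sigma_k^{+-}\|\omega_{+-})+\KL(\sigma_k^{-+}\|\omega_{-+})\le\log\bar R+W_k+\frac8J .
\label{swap}
\end{equation}
\end{lemma}
\begin{proof}
Take two copies of the chain, with Hamiltonian $\mathbf H=H\otimes1+1\otimes H$ and Gibbs state $\boldsymbol\omega=\omega\otimes\omega$. Let $S$ exchange between the copies all sites to the left of $V_k$. Put
\[
\Pi=\bar P_+\bar Q_+\otimes\bar P_-\bar Q_-,\qquad X=\Pi^{1/2},\qquad T=SX .
\]
Then $TT^\dagger=\bar P_-\bar Q_+\otimes\bar P_+\bar Q_-$ acts on the buffers. We apply Lemma~\ref{lemEE} with the given measurement performed on both cores.

The weights $p_x$ have total mass $\boldsymbol\omega(\Pi)=\bar z_{++}\bar z_{--}$. After normalization, their two marginals are the outcome distributions of $\sigma_k^{-+}$ and $\sigma_k^{+-}$. The weights $q_x$ have total mass $\bar z_{-+}\bar z_{+-}$. After normalization, they are the product of the outcome distributions of $\omega_{-+}$ and $\omega_{+-}$.

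The divergence from a product is at least the sum of the divergences of the marginals. Consequently
\[
\KL(\sigma_k^{+-}\|\omega_{+-})+\KL(\sigma_k^{-+}\|\omega_{-+})-\log\bar R\le\frac{\boldsymbol\omega(T^\dagger[T,\mathbf H])}{\boldsymbol\omega(\Pi)} .
\]
We have
\[
T^\dagger[T,\mathbf H]=X(\mathbf H-S\mathbf HS)X+X[X,\mathbf H].
\]
The operator $\mathbf H-S\mathbf HS$ is the difference between the straight and the crossed copies of $V_k$. It acts on the cores, so the first term has expectation $W_k\,\boldsymbol\omega(\Pi)$.

For the second term, $\boldsymbol\omega([X^2,\mathbf H])=0$ gives
\[
\boldsymbol\omega(X[X,\mathbf H])=\tfrac12\boldsymbol\omega([X,[X,\mathbf H]]).
\]
Each of the four factors of $\Pi$ obeys Lemma~\ref{lemslow}, and its commutator with $\mathbf H$ commutes with the other three. Hence $[\Pi,\mathbf H]=XYX$ with $\|Y\|\le8/\tau$.

Let $U=\log X$, so that $\|U\|\le2J$, and let $u_a$ be its eigenvalues. In an eigenbasis of $U$,
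\[
[X,[X,\mathbf H]]_{aa'}=\tanh\Big(\frac{u_a-u_{a'}}2\Big)\,[\Pi,\mathbf H]_{aa'} .
\]
By (\ref{kernel}), this means that $[X,[X,\mathbf H]]=XY'X$ with
\[
Y'=\frac12\int f(t)e^{itU}[U,Y]e^{-itU}dt,\qquad\|Y'\|\le\frac{16J}\tau .
\]
Therefore $|\boldsymbol\omega(X[X,\mathbf H])|\le(8/J)\,\boldsymbol\omega(\Pi)$.
\end{proof}

\subsection{Locating the wall}

We can now prove Proposition~\ref{propwall}. We may assume that $\log\bar R\le2\log m-4J$, since otherwise there is nothing to prove. The left-hand side of (\ref{swap}) is non-negative, so $W_k\ge4J-2\log m-1$ for every $k$.

Each of the four terms in (\ref{cost}) is then within $2\log m+1$ of its largest possible value $J$. With $N_k=\frac12(1+V_k/J)$, which satisfies $0\le N_k\le1$, we obtain
\begin{equation}
\alpha^+(N_k)\ge1-\eta,\qquad\sigma_k^{+-}(N_k)\le\eta,\qquad\eta=\frac{2\log m+1}{2J}.
\label{saturate}
\end{equation}

\emph{A single spin distinguishes the domains.} This is the only place where the bound on the dimension is used. Let $\varrho$ be the density matrix of $\alpha^+$ on the spins $k-1$ and $k$, and let $\varrho_{k-1}$ be its first marginal. Define a positive operator on spin $k$ by
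\[
\tilde N_k=\tr_{k-1}(\varrho_{k-1}N_k).
\]
Then $\alpha^-(\tilde N_k)=\sigma_k^{+-}(N_k)\le\eta$. Let $\pi_k$ be the spectral projection of $\tilde N_k$ on $[0,\eta^{2/3}]$. Markov's inequality gives $\alpha^-(1-\pi_k)\le\eta^{1/3}$.

Averaging $\varrho$ over conjugation by the $d_k^2$ Weyl unitaries of spin $k$ gives $\varrho_{k-1}\otimes1/d_k$. Since one of these unitaries is the identity, $\varrho\le D\,\varrho_{k-1}\otimes1$. Therefore
\[
\alpha^+(\pi_kN_k\pi_k)\le D\tr(\pi_k\tilde N_k)\le D^2\eta^{2/3}.
\]
By the Cauchy--Schwarz inequality and (\ref{saturate}),
\[
\alpha^+(\pi_k)\le|\alpha^+(\pi_kN_k)|+|\alpha^+(\pi_k(1-N_k))|\le D\eta^{1/3}+\eta^{1/2}.
\]

Measure all the commuting projections $\pi_1,\dots,\pi_m$. Record $y_k=-1$ if $\pi_k=1$, and $y_k=+1$ otherwise. We have shown that
\begin{equation}
\alpha^+(y_k=-1)\le\delta,\qquad\alpha^-(y_k=+1)\le\delta,\qquad\delta=(D+1)\eta^{1/3}.
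\label{errors}
\end{equation}

\emph{The outcomes determine the position of the wall.} The $y_k$ need not be independent, so we use a deterministic counting argument. Put $s_0=0$ and $s_j=y_1+\dots+y_j$. Let $\mathcal D_k$ be the event that $s_{k-1}>s_j$ for every $j\ne k-1$. These events are disjoint.

Call $k$ \emph{left-bad} if $s_j\ge s_{k-1}$ for some $j<k-1$, and \emph{right-bad} if $s_j\ge s_{k-1}$ for some $j\ge k$. The first property depends only on $y_1,\dots,y_{k-1}$, and the second only on $y_k,\dots,y_m$. Hence
\[
\sigma_k^{+-}(\mathcal D_k^c)\le\alpha^+(k\text{ is left-bad})+\alpha^-(k\text{ is right-bad}).
\]
Suppose a sequence $y$ has $n_-$ negative entries. Its walk reaches a new strict maximum at least $s_m=m-2n_-$ times, so at most $2n_-$ indices are left-bad. Reversing the order and the signs shows that at most $2n_+$ indices are right-bad, where $n_+=m-n_-$. By (\ref{errors}),
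\[
\frac1m\sum_k\sigma_k^{+-}(\mathcal D_k^c)\le4\delta .
\]

We finish with Fano's argument. Choose $k$ uniformly at random. If $y$ is drawn from $\sigma_k^{+-}$, the event $\{y\in\mathcal D_k\}$ has probability at least $1-4\delta$. If $y$ is drawn from $\omega_{+-}$, independently of $k$, it has probability at most $1/m$. Data processing for this event gives
\[
\frac1m\sum_k\KL(\sigma_k^{+-}\|\omega_{+-})\ge(1-4\delta)\log m-{\rm h}_2(4\delta),
\]
where ${\rm h}_2$ is the binary entropy and $4\delta\le1/2$ for large $J$. The same bound holds for $\sigma_k^{-+}$ and $\omega_{-+}$, using the walk $-s_j$.

Averaging (\ref{swap}) over $k$ and using $W_k\le4J$, we find
\[
\log\bar R\ge2\log m-4J-8\delta\log m-2{\rm h}_2(4\delta)-\frac8J .
\]
Here $\log m=O(\log J)$ and $\delta=O_D((\log J/J)^{1/3})$. The last three terms are therefore $O_D(J^{-1/4})$. This proves Proposition~\ref{propwall}.\hfill$\square$

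\subsection{The optimal correlation length}

Apply Proposition~\ref{propfinite} with $\Lambda=J^2$ and the scales (\ref{scales}). By Proposition~\ref{propwall} we may take
\[
\zeta=\big(1-O_D(J^{-1/4})\big)\,me^{-2J}.
\]
Since $\ell+2r=m(1+O(1/J))$ and $\zeta$ is exponentially small,
\[
L'=\frac{J^2m}{2\zeta}\big(1+O(1/J)\big),\qquad
\mu:=\frac{J^2-C_0J}{L'}=2e^{-2J}\big(1-O_D(J^{-1/4})\big).
\]
For large $J$ we have $\mu\le1/(12J)$. This proves (\ref{sharp}), which is Theorem~\ref{thm1}(b).

For part (c), recall that $\xi_D\ge\xi_{\rm I}$. The limit $J\to\infty$ follows from (\ref{sharp}). For small $J$, part (a) gives $\xi_D\le1/\log(1/(CJ))$, which is asymptotic to $\xi_{\rm I}$. On a compact range of $J$ the ratio is bounded, because $\xi_D$ is non-decreasing in $J$ and is finite by part (a).\hfill$\square$

\section{Application}

\subsection{Reference tree expansion}

We prove Theorem~\ref{thm2}. Put $s_0=L^*/(2\log_2(4K))$. Adding or removing an edge changes $\log\mathcal Z$ by at most $J$. If $s_0<3$, we take any spanning forest and $\mathcal T_e=\{e\}$. The error is then at most $2JK$, which suffices. We assume $s_0\ge3$.

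Let $\mathcal G'$ be a spanning subgraph of $\mathcal G$ that contains a cycle. Its \emph{$2$-core} is what remains after repeatedly deleting vertices of degree at most one. A \emph{thread} is a path in the $2$-core, possibly closed, whose interior vertices have degree two in the $2$-core.

There is a thread with at least $s_0$ edges. This is clear if a component of the $2$-core is a cycle. Otherwise, suppress the vertices of degree two in one component. This gives a multigraph of minimum degree at least three, and hence with $v\le2K$ vertices. If it has no cycle of length at most $2h$, a ball of radius $h$ contains at least $2^h$ vertices. It therefore has a cycle with at most $2\log_2v+2\le2\log_2(4K)$ edges. These edges are threads of total length at least $L^*$, so one of them has length at least $s_0$.

Put $L=\lfloor(s_0-3)/2\rfloor$. Choose $2L+3$ consecutive edges of this thread, and let $e$ be the middle one. Let $\mathcal T_e$ be the tree formed by the $2L+2$ interior vertices, together with the trees that hang from them in $\mathcal G'$.

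We fold $\mathcal G'$ at $e$ to obtain a chain. For $0\le j\le L$, site $j$ consists of the two interior vertices at distance $j$ from $e$, with their hanging trees. Site $L+1$ is the rest of $\mathcal G'$. Each bond is a sum of two edge terms, so this is a $(J',\infty)$-chain with $J'=\max\{2J,1\}$. The term $V_e$ is part of the one-body term of site $0$. Cutting the last bond leaves exactly $\mathcal T_e$ on the left.

Replace $V_e$ by $sV_e$, and denote by $\omega^s$ and $\omega_l^s$ the Gibbs states of $\mathcal G'$ and of $\mathcal T_e$. By (\ref{indist}) and (\ref{dimfree}),
\[
\Big|\log\frac{\mathcal Z_{\mathcal G'}}{\mathcal Z_{\mathcal G'-e}}-\log\frac{\mathcal Z_{\mathcal T_e}}{\mathcal Z_{\mathcal T_e-e}}\Big|
=\Big|\int_0^1\big[\omega^s(V_e)-\omega_l^s(V_e)\big]ds\Big|\le C(J)\,e^{-L/C(J)} .
\]
The edge $e$ lies on a cycle, so its removal lowers the number of independent cycles by one. Start from $\mathcal G'=\mathcal G$, repeat the construction $K$ times, and add the errors. The remaining graph is the forest $\mathcal T$, and we obtain (\ref{treeexp}).\hfill$\square$

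\subsection{Examples}

Consider first a ring of $L^*$ quantum spins, with arbitrary trees attached. Here $K=1$, and Theorem~\ref{thm2} expresses the partition function through three forest partition functions. The error in $\log\mathcal Z$ is $O(q^{L^*})$, where $q<1$ depends only on $J$. This is the form of the one-cycle estimate sought in \cite{caravelli}, now for non-commuting terms and at every temperature.

Next, consider a nearest-neighbor strip of fixed width $w$ and fixed spin dimension $D\ge2$. Suppose that the edges along the strip satisfy $\beta\|H_{ij}\|\le J$. The transverse couplings may be arbitrary. Taking each column as a site gives a $(wJ,D^w)$-chain. By Theorem~\ref{thm1}, the correlation length is at most $(\frac12+o(1))e^{2wJ}$ as $J\to\infty$. This is again optimal, since an Ising strip whose transverse couplings tend to infinity becomes an Ising chain with coupling $wJ$.

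\section{Conclusions}

We have determined how far a quantum chain or tree can carry a thermal correlation at low temperature, given only the norm of its two-body terms. For each fixed spin dimension, the answer is asymptotically the correlation length of the Ising chain. The bounds are uniform in the one-body terms and in the degrees. This uniformity yields a reference tree expansion on graphs with sufficiently long cycles, with no restriction on the temperature.

Three questions remain open. First, we have not proved the exact identity $\xi_D(J)=\xi_{\rm I}(J)$ at any fixed temperature, and we know of no counterexample. Second, for unbounded spin dimension our upper and lower bounds differ by a factor of order $J^2$ at low temperature. Third, Theorem~\ref{thm2} needs cycles of length of order $\log^2K$, and we do not know whether a large multiple of $\log K$ would suffice.

\end{document}
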